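# How Long Can Local Search for Dense Subtensors Run? Exponential and Linear Bounds for Arithmetic Average Mass

Claude

*Autonomous unpublished manuscript*

Once greedy peeling has found a dense subtensor, how many updates does it take to make it locally optimal? Does their order matter? The local search M-BIZ of Shin, Hooi and Faloutsos converges quickly in experiments, but its analysis bounds only the cost of one update. We bound the number of updates under arithmetic average mass, for tensors of any fixed order $N\ge2$ with $S$ attribute values. The search is: (1) **Exponential**: it can make $2^{\Omega(S)}$ updates, with no size bounds and with its usual peeling seed; (2) **Hard to predict**: computing its output is PSPACE-complete, even on matrices, where a global optimum takes polynomial time; (3) **Repairable without an upper size bound**: giving additions priority yields the same guarantees within $2S$ updates; and (4) **Not repairable with one**: under an upper size bound, every order of improving updates can be exponentially long. The lower bounds need exponentially large integer entries: with total mass $M$, every order takes $O(S+M\log S)$ updates.

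Additional Key Words and Phrases: Dense Subtensor, Local Search, Pivot Rule, PSPACE

## 1. INTRODUCTION

Suppose that a fraud detector has flagged a block of accounts and products. An analyst improves the block one account or product at a time, always making the change that raises its density most. Will this finish soon? What if the block must stay small enough to inspect by hand?

This procedure is M-BIZ, and the initial block is normally supplied by the peeling algorithm M-ZOOM [Shin et al. 2018]. Its authors prove that M-BIZ terminates and that each update is cheap. They also measure a near-linear total running time. They give no bound on the number of updates.

For arithmetic average mass, there are good reasons to expect a polynomial bound. Entries are nonnegative, so attribute values only ever support one another. Without size bounds, even the globally densest submatrix can be found in polynomial time [Goldberg 1984].

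However, attribute values also compete, because each must keep up with the density of the whole block. We show that this single shared threshold is enough to carry out polynomial-space computations. Our results, all for arithmetic average mass, are as follows (see also Table I):

- **Exponential:** M-BIZ, seeded by M-ZOOM and with no size bounds, can make $2^{\Omega(S)}$ updates (Theorem 1(a)).
- **Hard to predict:** With entries written in binary, deciding whether it reports a given attribute value is PSPACE-complete (Theorem 2(a)).
- **Repairable without an upper size bound:** Growing first and shrinking afterwards takes at most $2S$ updates and near-linear time (Theorem 3).
- **Not repairable with one:** Under an upper size bound, both lower bounds hold for every rule for choosing updates (Theorems 1(b) and 2(b)).

Table I: **The upper size bound decides whether a good rule exists.** Worst-case number of updates for fixed order $N\ge2$.

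| | Rule of M-BIZ | Best rule | Any rule, integer entries |
|---|---|---|---|
| No upper size bound | $2^{\Theta(S)}$ | at most $2S$ | $O(S+M\log S)$ |
| Upper size bound | $2^{\Theta(S)}$ | $2^{\Theta(S)}$ | $O(S+M\log S)$ |

Section 2 fixes notation. Section 3 gives the lower bounds, and Section 4 gives the repair. Section 5 examines the scope of the lower bounds. Related work and conclusions follow in Sections 6 and 7, and the longer proofs are in the Appendix.

## 2. NOTATIONS AND DEFINITIONS

### 2.1. Definitions and Notations

A tensor $R$ of order $N$ is a set of tuples. Each tuple has one *value* from each of $N$ attributes and a nonnegative *entry*. Values of different attributes are regarded as distinct. When $N=2$, we call them rows and columns.

We identify a *subtensor* with the nonempty set $B$ of its selected values. Its *size* is $|B|$. Its *mass* $M_B$ is the total entry of the tuples whose values all lie in $B$. Its arithmetic average mass is $N M_B/|B|$. We drop the constant $N$ and call $\lambda(B)=M_B/|B|$ the *density*.

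The *degree* $d_B(v)$ is the total entry of the tuples that contain $v$ and whose other values lie in $B$. It does not depend on whether $v\in B$, and it cannot increase when $B$ shrinks.

Table II: Table of symbols.

| Symbol | Definition |
|---|---|
| $N$, $\lvert R\rvert$ | order and number of tuples of $R$ |
| $S$, $M$ | number of values and total mass of $R$ |
| $M_B$, $\lambda(B)$ | mass and density of $B$ |
| $d_B(v)$ | degree of $v$ with respect to $B$ |
| $S_{min}$, $S_{max}$ | size bounds ($1$ and $S$ when absent) |
| $[m]$ | $\{1,\dots,m\}$ |

### 2.2. Updates and Runs

Adding $v\notin B$ and removing $v\in B$ change the density by

$$\frac{d_B(v)-\lambda(B)}{|B|+1}\qquad\text{and}\qquad\frac{\lambda(B)-d_B(v)}{|B|-1},\tag{1}$$

respectively. We call $v\notin B$ *addable* if $d_B(v)>\lambda(B)$, and $v\in B$ *removable* if $d_B(v)<\lambda(B)$.

**Definition 1 (Run).** An *update* adds an addable value or removes a removable value, keeping the size within $[S_{min},S_{max}]$. A *local optimum* is a subtensor within the size bounds that has no update. A *run* is a sequence of updates ending in a local optimum. A *pivot rule* chooses among the available updates.

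Density increases strictly along a run, so every run has fewer than $2^S$ updates. M-BIZ uses the pivot rule that takes the largest gain in (1).

M-ZOOM starts from all values and repeatedly deletes one of minimum degree. Among the sets it encounters within the size bounds, it returns the densest. We call its output the *seed*.

### 2.3. Problem Definition

**Problem 1 (Local Refinement). (1) Given:** a tensor and size bounds, **(2) Find:** a local optimum at least as dense as the seed.

Every run from the seed solves Problem 1. A solution has at least $1/N$ of the optimal density without size bounds, and at least $1/(N+1)$ with only a lower bound [Shin et al. 2018, Theorems 3, 4 and 7].

**Problem 2 (Prediction, for a fixed pivot rule). (1) Given:** a tensor with integer entries written in binary, size bounds, and a value $v$, **(2) Decide:** whether the run from the seed ends in a subtensor containing $v$.

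## 3. PROPOSED CONSTRUCTION: RESET MACHINES IN A MATRIX

We define a simple machine in Section 3.1, encode it as a tensor in Section 3.2, and derive the lower bounds in Section 3.3.

### 3.1. Reset Machines

**Definition 2 (Reset Machine).** A *reset machine* has a state $y\in\{0,1\}^m$, initially zero. Bit $i$ has a set $I_i\subseteq[i-1]$ of *inputs* and a *guard* $g_i$, which is an integer affine function of $y_{i+1},\dots,y_m$.

Bit $i$ is *enabled* if $y_i=0$, all its inputs are $1$, and $g_i(y)>0$. *Firing* it sets $y_i=1$ and clears all lower bits. We require that at most one bit is enabled in each reachable state. The machine fires that bit, and halts if there is none.

Each firing increases $\sum_i2^iy_i$, so the machine halts. Let $H\ge1$ be an integer bounding the sum of the absolute coefficients of each guard, including its constant term.

**Example 1 (Counter).** Let $I_i=[i-1]$ and $g_i=1$. The enabled bit is the lowest zero, so the machine counts in binary and fires $2^m-1$ times.

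**Lemma 1.** *Given a quantified Boolean formula, one can construct in polynomial time a reset machine with polynomially bounded $H$ and a designated bit. This bit is $1$ in the halting state if and only if the formula is true.*

*Proof.* See Appendix A.1. ■

### 3.2. Construction

A set bit will be represented by six values in the subtensor. To fire a bit, the search makes the density jump, which leaves the values of all lower bits removable. It then raises their degrees by exactly the rise in density, so that they can be used again.

**Scales.** For $0\le i\le m$, put

$$w_i=\Gamma^{3i},\qquad u_i=\Gamma^{3i+1},\qquad z_i=\Gamma^{3i+2}.$$

Also put

$$p=100m,\qquad P=2p+N-2,\qquad K=P+6m,\qquad \Lambda=p^2\Gamma^{3m+3}.$$

We write $O^*(x)$ for a quantity whose absolute value is at most $x$ times a fixed polynomial in $m,H,N$ that does not depend on $\Gamma$. Only finitely many such polynomials occur. We take $\Gamma=(CmHN)^C$ for a sufficiently large absolute integer $C$, so that each scale dominates all $O^*$ terms of smaller scales.

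**Values.** We describe a matrix. For $N>2$, each further attribute has a single value, which occurs in every tuple.

- The *anchor* $A$ consists of $p$ rows, $p$ columns and these $N-2$ further values. Its $p^2$ entries all equal $P\Lambda/p^2$. Thus $|A|=P$, $\lambda(A)=\Lambda$, and $d_A(v)\ge2\Lambda$ for $v\in A$.
- Two *decoys*, a row and a column, share an entry $3\Lambda/2$.
- Bit $i$ has a *group* $G_i=\{v_i^1,\dots,v_i^6\}$. Odd superscripts are rows and even superscripts are columns.
- The *fillers* are rows. They form a singleton $\Phi_0$ and sets $\Phi_1,\dots,\Phi_m$ of size six.

In total, $S=212m+N+1$.

**Offsets.** For a state $y$ and $0\le i\le m$, define

$$U_i=A\cup\bigcup_{k>i,\ y_k=1}G_k,\qquad n_i=|U_i|,\qquad \ell_i=\Lambda+8\sum_{k>i}u_ky_k.$$

We show the argument $y$ only when needed. For $i\ge1$, let $h_i=K-n_i-5$ and

$$\delta_i^1=w_i(2g_i-1-2H|I_i|),\qquad \delta_i^2=4u_in_i,\qquad \delta_i^3=5u_i,$$

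$$\delta_i^4=5u_i-3u_ih_i,\qquad \delta_i^6=8u_i+2.$$

Define $\delta_i^5$ by

$$\delta_i^1+\dots+\delta_i^6=8u_i(n_i+6).\tag{2}$$

Since $h_i\ge1$, we have $\delta_i^5=4u_in_i+30u_i+3u_ih_i-2-\delta_i^1\ge4u_in_i$.

Let $\beta_i^1=\delta_i^1$, and let $\beta_i^t=\delta_i^t-z_i$ for $t\ge2$. These are integer affine functions of the bits above $i$. Write $\beta_i^t=\beta_i^t[0]+\sum_{k>i}\beta_i^t[k]\,y_k$.

**Entries.** The remaining nonzero entries are the following.

1. For $t\le5$, the entry between $v_i^t$ and $v_i^{t+1}$ is $z_i$.
2. For $k\in I_i$, the entry between $v_i^1$ and $v_k^6$ is $2Hw_i$.
3. Each filler has entry $\Lambda-4$ with one anchor column. Each filler outside $\Phi_i$ has entry $5u_i$ with $v_i^2$ and entry $3u_i$ with $v_i^4$.
4. Each $v_i^t$ has entry $\Lambda+\beta_i^t[0]$ with one anchor value on the opposite side.
5. For $k>i$, the value $v_i^t$ has entry $8u_k+\beta_i^t[k]$ with whichever of $v_k^5,v_k^6$ is on the opposite side. This entry is reduced by $2Hw_k$ if $t=6$ and $i\in I_k$.

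All these entries are positive integers, and the tensor can be constructed in polynomial time.

Let $\Phi(y)=\Phi_0\cup\bigcup_{k:\,y_k=0}\Phi_k$. A *rest set* of $y$ is a set $U_0(y)\cup\Psi$ with $\Psi\subseteq\Phi(y)$.

### 3.3. Correctness and Complexity Analyses

**Lemma 2.** *For every state $y$ and every $0\le i\le m$:*

*(a) $d_{U_i}(v_i^t)=\ell_i+\beta_i^t$ if $i\ge1$, and $d_{U_i}(v_j^t)=\ell_i+O^*(z_j)$ for $1\le j\le i$.*

*(b) A filler $v$ that lies in no $\Phi_k$ with $k>i$ and $y_k=1$ has $d_{U_i}(v)=\ell_i-4$.*

*(c) $M_{U_i}=\ell_in_i$. Hence a rest set $B=U_0\cup\Psi$ has mass $\ell_0|B|-4|\Psi|$.*

*Proof.* For $k>i$, the entries between $v_i^t$ and $G_k$ sum to $8u_k+\beta_i^t[k]$, since the reduction in item 5 cancels item 2. Together with item 4, this gives the first part of (a). For the second part, apply the first to $j$ after clearing bits $1,\dots,i$. Part (b) follows from item 3.

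Part (c) holds for $U_m=A$, and we proceed downwards. If $y_i=0$, nothing changes. If $y_i=1$, then (a) and (2) show that adding $G_i$ to $U_i$ adds mass

$$6\ell_i+\sum_t\beta_i^t+5z_i=6\ell_i+8u_i(n_i+6).$$

The total becomes $(\ell_i+8u_i)(n_i+6)=\ell_{i-1}n_{i-1}$. ■

**Lemma 3.** *The seed is $A$, both without size bounds and with $S_{max}=K$.*

*Proof.* Group values and fillers have degree at most $\Lambda+O^*(z_m)<3\Lambda/2$. Anchor values have degree at least $2\Lambda$ while $A$ is intact. So M-ZOOM deletes the groups and fillers, then the decoys, and reaches $A$.

An earlier set $B$ containing both decoys has $M_B-\Lambda|B|=-\Lambda/2+O^*(z_m)<0$. The set with one decoy has $M_B-\Lambda|B|=-\Lambda$.

A subset of $A$ with positive mass, $a$ rows and $b$ columns has density proportional to $ab/(a+b+N-2)$. This increases strictly in $a$ and $b$. Hence $A$ is the unique densest set encountered. ■

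**Lemma 4 (Simulation).** *Consider either (a) the run of M-BIZ from $A$ without size bounds, or (b) any run from $A$ under the single bound $S_{max}=K$. The run visits rest sets of the successive states of the machine, and it ends at $U_0(y^*)$, where $y^*$ is the halting state.*

*Proof.* See Appendix A.2. ■

The two cases differ only in why the lower groups leave before their degrees are restored. In (a), removing them has the largest gain. In (b), $v_i^4$ waits until $h_i$ fillers have entered, and there is then no room for $v_i^5$ until the lower groups are gone.

**Theorem 1 (Exponential Runs).** *Fix $N\ge2$. For every $m\ge2$ there are an integer $K$ and a tensor of order $N$ with $S=212m+N+1$ values, $O(m^2)$ tuples and integer entries of $O(m\log m)$ bits, such that, starting from the seed:*

*(a) without size bounds, M-BIZ makes at least $2^m$ updates;*

*(b) under the single bound $S_{max}=K$, every run makes at least $2^m$ updates.*

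*Proof.* Apply Lemmas 3 and 4 to Example 1. Each of its $2^m-1$ firings requires adding six values. ■

**Theorem 2 (Hardness of Prediction).** *For every fixed $N\ge2$, Problem 2 is PSPACE-complete:*

*(a) for the rule of M-BIZ, without size bounds;*

*(b) for every pivot rule computable in polynomial space, when an upper size bound is part of the input.*

*Proof.* The run can be simulated in polynomial space. Evaluating quantified Boolean formulas is PSPACE-complete [Stockmeyer and Meyer 1973]. Encode the machine of Lemma 1, and let $v$ belong to the group of its designated bit. By Lemmas 3 and 4, the final subtensor contains $v$ exactly when the formula is true. ■

## 4. PROPOSED METHOD: GROW FIRST

### 4.1. Algorithm

The runs in Section 3 are long because removals are interleaved with additions. Without an upper size bound, the two can be separated.

```
Algorithm 1: Grow-First Refinement
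Input : tensor R, lower size bound S_min, subtensor B with |B| ≥ S_min
Output: a local optimum
1  while some value is addable do
2      add a value outside B of maximum degree
3  while |B| > S_min and some value is removable do
4      remove a value of B of minimum degree
5  return B
```

### 4.2. Efficient Implementation

Keep the degrees outside $B$ in a max-heap and those inside $B$ in a min-heap. For each tuple, count its values outside $B$. The tuple contributes to $N$ degrees when this count is $0$, to one degree when it is $1$, and to none otherwise.

A count only falls in the first loop and only rises in the second. It therefore changes at most $2N$ times, and the tuple's contributions change at most four times. This gives $O(N|R|)$ counter and heap operations in total.

### 4.3. Complexity and Accuracy Analyses

**Theorem 3 (Linear Convergence).** *For any order, nonnegative entries and lower size bound, and with no upper size bound, Algorithm 1 returns a local optimum at least as dense as its input. It makes at most $2S$ updates and uses $O(N|R|\log S)$ arithmetic operations. In particular, it solves Problem 1 when started from the seed.*

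*Proof.* Every update increases the density, and each loop moves each value at most once. The operation count follows from Section 4.2.

After the first loop, every $v\notin B$ satisfies $d_B(v)\le\lambda(B)$. A removal preserves this property: the density rises, no degree rises, and the removed value already had degree below the density. So no value is addable at the end. The stopping condition of the second loop excludes removals. ■

## 5. SCOPE OF THE LOWER BOUNDS

We address two further questions:

- **Q1.** Are *large entries* necessary for long runs?
- **Q2.** Can Problem 1 be hard even for algorithms that *do not follow a run*?

### 5.1. Q1. Small Integer Entries

**Theorem 4.** *If all entries are nonnegative integers, then every run, from any start and under any size bounds, makes at most $2S+M(3+2\ln S)+1$ updates.*

*Proof.* Fix an integer $k$ with $0\le k\le M$. The sets of the run with density in $[k,k+1)$ are consecutive. Their sizes are at most $s_k$, where $s_0=S$ and $s_k=\min(S,M/k)$ for $k\ge1$. On these sets, the quantity $M_B-(k+\frac12)|B|$ lies in $[-s_k/2,s_k/2]$.

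An addable value has degree at least $k+1$, and a removable value has degree at most $k$. Each update therefore raises this quantity by at least $1/2$, so there are at most $2s_k+1$ such sets. Sum over $k$, using

$$\sum_{k=1}^M s_k\le\int_0^M\min(S,M/x)\,dx=M(1+\ln S).\qquad■$$

For binary tensors, $M=|R|$, so the number of updates is near-linear.

### 5.2. Q2. Arbitrary Algorithms

**Theorem 5.** *When the order $N$ and both size bounds are part of the input, and entries are integers written in binary, Problem 1 is PLS-complete.*

*Proof.* See Appendix A.3. ■

A polynomial-time algorithm for this version would thus solve every problem in PLS, the class of polynomial local search problems [Johnson et al. 1988].

## 6. RELATED WORK

**Local Search for Dense Blocks.** M-ZOOM extends the peeling algorithm of Charikar [2000]. Before M-BIZ, local search was used for edge surplus [Tsourakakis et al. 2013] and for suspiciousness [Jiang et al. 2015]. The former already gives additions priority over removals. We know of no earlier superpolynomial lower bound for M-BIZ, or for single-vertex local search on average degree.

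**Lower Bounds for Local Search.** Steepest ascent can take exponential time in symmetric networks [Haken and Luby 1988] and on constraint graphs of bounded treewidth [Cohen et al. 2020]. All ascents can be exponential for Max-Cut [Schäffer and Yannakakis 1991] and at pathwidth three [Kaznatcheev and Volgering 2026]. Closest to our setting, Manthey et al. [2024] prove PLS-completeness, exponential runs and PSPACE-hardness for Densest Cut and Odd Max Bisection. These models allow two elements to repel each other directly, which nonnegative entries do not. Indeed, by Theorem 3, our objective always has a short run unless an upper size bound is imposed.

**Algorithms That Solve PSPACE-Complete Problems.** Results of the type of Theorem 2 are known for the simplex method [Adler et al. 2014; Fearnley and Savani 2015] and for $k$-means [Roughgarden and Wang 2016]. Using separated weight scales to make a symmetric network compute is also an established idea [Orponen 1996]. Our construction adds the use of the density itself as a reset signal, together with its exact compensation.

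**Threshold Dynamics.** The argument of Theorem 3, one phase up and one phase down, is known for fixed thresholds in opinion dynamics [Frischknecht et al. 2013; Bredereck and Elkind 2017]. We observe that it survives a rising threshold. Theorem 4 applies the usual energy argument [Goles-Chacc et al. 1985] to each unit interval of density.

## 7. CONCLUSION

We analyzed local search for dense subtensors under arithmetic average mass:

- **With the rule of M-BIZ,** large entries can make the search exponential and its output PSPACE-complete, already on matrices without size bounds.
- **Without an upper size bound,** growing first gives the same guarantees in at most $2S$ updates.
- **With an upper size bound,** no pivot rule avoids exponential runs.

We leave open the complexity of Problem 1 under an upper size bound when the order is fixed, or when there is no lower bound. Our results do not cover the other three density measures of Shin et al. [2018].

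## APPENDIX

## A. PROOFS

### A.1. Proof of Lemma 1

By standard transformations, we may assume that the formula is $\exists x_r\forall x_{r-1}\cdots\exists x_2\forall x_1\,\varphi$, with $r$ even and $\varphi$ a 3-CNF with $c$ clauses. Define

$$V_0=\varphi,\qquad V_j=\neg\big(V_{j-1}|_{x_j=0}\wedge V_{j-1}|_{x_j=1}\big).$$

Then $V_r$ is the truth value of the formula.

From highest to lowest, the bits are

$$x_r,T_r,F_r,\ \dots,\ x_1,T_1,F_1,\ a_1,b_1,\dots,a_c,b_c,F_0.$$

For $j\ge1$, *level* $j$ consists of $x_j,T_j,F_j$. The remaining bits form level $0$, and $T_0$ is another name for $a_c$.

Let $\tau_s$ be the number of true literals in clause $s$, which is affine in the $x_j$. Let $\pi_1=\sum_{j\ge1}(T_j+F_j)$, and let $\pi_s=1-a_{s-1}$ for $s>1$. The rules are:

| Bit | Input | Guard |
|---|---|---|
| $x_j$ | $T_{j-1}$ | $1$ |
| $T_j$, $j\ge1$ | $F_{j-1}$ | $1$ |
| $F_j$, $j\ge1$ | $T_{j-1}$ | $x_j$ |
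| $a_s$ | none | $\tau_s-3\pi_s$ |
| $b_s$ | none | $1-\tau_s-\pi_s$ |
| $F_0$ | none | $\sum_sb_s$ |

Thus $H=O(r+c)$. We prove the following claim by induction on $j$.

*Suppose that levels $0,\dots,j$ are clear and $T_k=F_k=0$ for all $k>j$. Then exactly one bit is enabled at each step, always within these levels, until $T_j$ or $F_j$ is set. The bit set is $T_j$ exactly when $V_j$ holds for the current higher variables. At that moment, no bit of levels $0,\dots,j$ is enabled.*

Higher levels stay disabled throughout, because their inputs are $0$.

For $j=0$, the bits $a_1,a_2,\dots$ fire as long as their clauses are satisfied. If clause $s$ is the first to fail, then $b_s$ and $F_0$ fire. Otherwise $a_c=T_0$ is reached. In both cases, level $0$ then has no enabled bit.

For $j\ge1$, apply the claim to $j-1$ with $x_j=0$. If it yields $F_{j-1}$, only $T_j$ is enabled. If it yields $T_{j-1}$, only $x_j$ is enabled. Firing $x_j$ clears the lower levels, and the claim applies again with $x_j=1$. Now $F_{j-1}$ enables only $T_j$, and $T_{j-1}$ enables only $F_j$. This computes $V_j$. Once $T_j$ or $F_j$ has fired, the lower levels are clear and $\pi_1>0$, so no bit of levels $0,\dots,j$ is enabled.

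Taking $j=r$ and designating $T_r$ proves the lemma. ■

### A.2. Proof of Lemma 4

Put

$$\theta_k(y)=2g_k(y)-1-2H\sum_{j\in I_k}(1-y_j).$$

If $y_k=0$, then $1\le\theta_k(y)<2H$ when bit $k$ is enabled, and $\theta_k(y)\le-1$ otherwise. Moreover, $\theta_k$ is nondecreasing in the bits below $k$.

We first show that activity at or below bit $i$ leaves the higher bits alone. Define

$$W_i(y)=\Phi(y)\cup\bigcup_{j=1}^{i}(G_j\cup\Phi_j).$$

**Lemma 5.** *Let $B=U_i(y)\cup Z$ with $Z\subseteq W_i(y)$, and assume that $i=0$ or $v_i^1\in B$. Let $\hat y_j=1$ exactly when $v_j^6\in B$. Outside $W_i(y)$, no value is removable, and the addable values are exactly the $v_k^1$ with $k>i$, $y_k=0$ and $\theta_k(\hat y)>0$. Each of these has $d_B(v_k^1)-\lambda(B)\ge w_k/2$.*

*Proof.* Let $i<k\le m+1$. By Lemma 2, every value of $B\setminus U_{k-1}$ has degree $\ell_{k-1}+O^*(z_{k-1})$ with respect to $U_{k-1}$. The entries among these values are $O^*(z_{k-1})$. Lemma 2(c) therefore gives

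$$\lambda(B)=\ell_{k-1}+O^*(z_{k-1}).\tag{3}$$

With $k=m+1$, this shows $0<\lambda(B)<2\Lambda$. So anchor values are not removable, and the decoys, which have degree $0$, are not addable. Now let $i<k\le m$.

*Case $y_k=0$.* Here $\ell_{k-1}=\ell_k$. For $t\ge2$,

$$d_B(v_k^t)=\ell_k-z_k+O^*(u_k)<\lambda(B).$$

Also $d_B(v_k^1)=\ell_k+w_k\theta_k(\hat y)$. Since $w_k=\Gamma z_{k-1}$, comparison with (3) proves the assertions about $v_k^1$.

*Case $y_k=1$.* Here $\ell_{k-1}=\ell_k+8u_k$. The fillers of $\Phi_k$ are absent and have degree $\ell_k+O^*(z_{k-1})<\lambda(B)$. For $t\le5$,

$$d_B(v_k^t)\ge\ell_k+\delta_k^t+z_k>\lambda(B).$$

Finally, $d_B(v_k^6)\ge\ell_{k-1}+2$. If $B$ contains a row of a group below $k$, that row contributes at least $7u_k$ more, so $v_k^6$ is not removable by (3). Otherwise $i=0$ and $B\setminus U_{k-1}$ consists of fillers. Then $\lambda(B)\le\ell_{k-1}$ by Lemma 2, with the same conclusion. ■

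*Proof of Lemma 4.* The anchor is a rest set of the zero state. We follow the run from a rest set $B=U_0(y)\cup\Psi$ of a reachable state $y$. Runs are finite, so to show that the run leaves a stage, it suffices to show that an update is always available there.

**Rest.** Since $|\Psi|\le6m+1$ and $|B|\ge200m$, Lemma 2 gives $\ell_0-1<\lambda(B)\le\ell_0$. Fillers in $\Phi(y)$ have degree $\ell_0-4$, so they are removable if present and are not addable. By Lemma 5 with $i=0$, the only other possible update adds the first value of the group of an enabled bit.

If $y$ is the halting state, the run therefore ends at $U_0(y)$. Otherwise, let $i$ be the enabled bit and $y'$ the next state. Either a filler can be removed, or $|B|\le K-6$ and $v_i^1$ can be added. So $v_i^1$ is eventually added.

**Notation for the firing.** Drop the subscript $i$ from $U,n,\ell,h,w,u,z,\delta^t,v^t$. Let

$$Q=G_1\cup\dots\cup G_{i-1}\cup\Phi_i.$$

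Then $W_i(y)$ is the disjoint union of $G_i$, $Q$ and $\Phi(y')$, and $|\Phi(y')|=h$. We show inductively that, until $v^6$ is added,

$$B=U\cup\{v^1,\dots,v^t\}\cup D\cup\Psi,\qquad D\subseteq Q,\quad\Psi\subseteq\Phi(y'),\tag{4}$$

where $t$ never decreases and $D$ never gains a value.

In such a set, $\hat y\le y$, with equality above $i$. Since $i$ is the only enabled bit, $\theta_k(\hat y)\le\theta_k(y)<0$ for every $k>i$ with $y_k=0$. By Lemma 5, only values of $W_i(y)$ can move.

Write $e(v)=d_B(v)-\ell$ and $\mu=\lambda(B)-\ell$. By (1) and Lemma 5, adding $v^1$ gives

$$\mu\ge\frac{w}{2S}-1\ge\frac{w}{3S},\tag{5}$$

and $\mu$ only increases afterwards. A value $v^s$ with $s\ge t+2$ has $e(v^s)=-z+O^*(u)$, so it is not addable.

**Stage $t=1$.** The input values $v_k^6$, $k\in I_i$, are present initially. They have $e=2Hw+O^*(z_{i-1})$. While they remain,

$$e(v^1)=w\theta_i(y),\qquad \mu|B|=w\theta_i(y)+O^*(z_{i-1}).$$

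Hence $\mu<w\theta_i(y)/2$, and neither $v^1$ nor an input value is removable.

All other values of $Q\cup\Phi(y')$ have $e=O^*(z_{i-1})$. By (5), they are removable if present and are not addable. The value $v^2$ is addable, since $e(v^2)\ge4un$.

If no removal is available, then $|B|=n+1+|I_i|\le P+6(m-i)+i<K$, so $v^2$ can be added. The run thus reaches $t=2$.

**Stages $t=2,3,4$.** We also maintain that $\Psi=\Phi(y')$ when $t=4$. In all three stages,

$$\mu|B|=4un+5u(|\Psi|+t-2)+O^*(w).$$

For $t=4$, this uses $\delta^4+3uh=5u$. We have $n\ge200m$, $|\Psi|\le6m-5$ and $n\le|B|\le n+12m$. Consequently,

$$3.5u<\mu<4.5u.$$

This determines all updates:

- Values of $Q$ have $e=O^*(w)$. They are not addable. Those present are removable, with $\mu-e>3u$.
- Fillers of $\Phi(y')$ have $e=5u+O^*(w)$ for $t\le3$, and larger $e$ for $t=4$. They are not removable. Those absent are addable, with $e-\mu<2u$.
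- The values $v^1$ and $v^2$ are not removable, since $e(v^1)=z+O^*(w)$ and $e(v^2)\ge4un$.
- We have $e(v^3)=5u$ for $t\le3$, and $e(v^3)=5u+z$ for $t=4$. So $v^3$ is addable at $t=2$, with $e-\mu<2u$, and it is not removable later.
- For $t\ge3$, we have $e(v^4)=5u-3u(h-|\Psi|)$. So $v^4$ is addable at $t=3$ exactly when $\Psi=\Phi(y')$, and it is not removable later.
- At $t=4$, the value $v^5$ is addable, since $e(v^5)\ge\delta^5\ge4un$.

If $D\ne\emptyset$, a removal is available. Otherwise $|B|\le n+4+h=K-1$, and a filler or $v^{t+1}$ can be added. So $v^5$ is eventually added.

We claim that $D=\emptyset$ at that moment. In case (b), the new size is $n+5+h+|D|=K+|D|$, which forces $D=\emptyset$. In case (a), consider stage $t=2$. Each removal from $D$ gains more than $3u/(|B|-1)$, and each addition gains less than $2u/(|B|+1)$. So M-BIZ empties $D$ before it adds anything.

**Stage $t=5$.** Let $\ell'=\ell+8u=\ell_0(y')$. The value $v^6$ has degree $\ell'+2$, and adding it gives a rest set of $y'$. By Lemma 2(c),

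$$M_B=\ell'|B|-2-4|\Psi|,\qquad\text{so}\qquad \ell'-1<\lambda(B)<\ell'.$$

Thus $v^6$ is addable. The other values behave as follows:

- The values $v^1,\dots,v^4$ have $e=z+O^*(u)$, and $e(v^5)\ge4un$. None is removable.
- Fillers of $\Phi(y')$ have degree $\ell'-4$. They are removable if present and are not addable.
- Rows of $Q$ have degree $\ell+O^*(z_{i-1})$ and are not addable.
- A column $v_k^s\in Q$ shares no entry with the column $v^6$. Lemma 2(a) for $y'$, together with item 3, gives it degree $\ell'-z_k+O^*(u_k)<\ell'-1$. It is not addable.

If no filler remains, then $|B|=n+5<K$. So $v^6$ is eventually added, and the run is at a rest set of $y'$. This establishes (4) throughout the firing, and induction over the firings proves the lemma. ■

### A.3. Proof of Theorem 5

For membership in PLS, take as solutions the subtensors within the size bounds that are at least as dense as the seed.

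For hardness, we reduce from Odd Max Bisection/Flip, which is PLS-complete [Manthey et al. 2024, Theorem 3]. Its input is a graph with nonnegative integer weights on $N=2q+1$ vertices, where we may assume $q\ge1$. A solution is a vector $x\in\{0,1\}^N$ with $s=\sum_jx_j\in\{q,q+1\}$. The objective is the cut weight $c(x)$, and two solutions are neighbors if they differ in one coordinate.

Consider the function

$$f(x)=(N+s)\big(c(x)+\Lambda\big)+C(s-q)(s-q-1)(s+N),$$

with new integer parameters $C$ and $\Lambda$. Write its multilinear form as $\sum_{|E|\le3}a_E\prod_{j\in E}x_j$.

The product $(s-q)(s-q-1)(s+N)$ equals $s^3$ plus an affine function of $s$. The multilinear form of $s^3$ has coefficient $6$ on every pair and every triple. So we can choose $C$ of polynomial bit length with $a_E>0$ whenever $|E|\in\{2,3\}$. Next choose $\Lambda$ larger than the sum of the absolute coefficients of $f-(N+s)\Lambda$. Then all $a_E$ are positive, and $a_\emptyset>2\Lambda$.

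Give each of $N$ attributes the values $0$ and $1$. For each $E$ with $|E|\le3$, create a tuple with entry $a_E$ that has value $1$ exactly on $E$. Set $S_{min}=N+q$ and $S_{max}=N+q+1$.

Consider a subtensor within these bounds. If it contains every $0$-value, its $1$-values define a solution $x$, and its density is $f(x)/(N+s)=\Lambda+c(x)$. If it misses the $0$-value of attribute $j$, its mass is at most $\sum_{E\ni j}a_E<2\Lambda$, so its density is below $\Lambda$.

Every $1$-value has degree below $2\Lambda$. While all $0$-values are present, each has degree above $2\Lambda$. Hence M-ZOOM deletes the $1$-values first, and the seed has density at least $\Lambda$.

A solution of Problem 1 therefore contains every $0$-value. Adding or removing its $1$-values within the size bounds realizes exactly the permitted flips, so it defines a locally maximum bisection. ■
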